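# The Cost of Probabilistic Validity in L2 Non-negative Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-negative factorization of a co-occurrence array is a latent class model only if its entries sum to one. Under relative entropy this requirement costs nothing. We determine what it costs under the $L_2$ loss. For $n\times n$ matrices and $k$ components, with $n\ge k^{10}$, the worst-case ratio between the energies explained without and with the requirement is $\Theta(k^{1/3}+(\log\log n)^2)$. For tensors of order $d\ge3$ and fixed $k$ it is $\Theta((\log n/\log\log n)^{d-2})$. We also construct matrices which $k$ non-negative components explain almost entirely, while every valid model with $k^{3/2-\epsilon}$ components explains almost nothing.

## 1 Introduction

Let $G$ be a probability array with $d$ modes, each of size $n\ge4$. We compare two problems:

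$$\min_{X\in\mathcal N_k}\|G-X\|^2\qquad\text{and}\qquad\min_{P\in\mathcal Q_k}\|G-P\|^2, \tag{1}$$

where

$$\mathcal N_k=\Big\{\sum_{j=1}^k\otimes_{i=1}^d x_{ij}\ :\ x_{ij}\ge0\Big\},\qquad \mathcal Q_k=\{P\in\mathcal N_k:\|P\|_1=1\}.$$

Here $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_1$ is the sum of the entries, which we call the *mass*. A non-negative rank-1 array is called an *atom*.

The first problem is non-negative matrix or tensor factorization, NMF/NTF (Lee & Seung, 1999). In the second, $\mathcal Q_k$ is the family of mixtures of $k$ product distributions. Hazan and Shashua (2007) introduced this problem as pNMF/pNTF, proved that it is stable under additive noise, and compared it with NMF/NTF experimentally. We ask how much of the fit can be lost in passing from the first problem to the second.

We measure a fit by the energy it explains:

$$\Gamma_k(G)=\|G\|^2-\min_{X\in\mathcal N_k}\|G-X\|^2,\qquad \gamma_k(G)=\|G\|^2-\min_{P\in\mathcal Q_k}\|G-P\|^2.$$

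The uniform distribution shows that $\Gamma_k\ge\gamma_k\ge n^{-d}$. The *cost of validity* is

$$\rho_d(k,n)=\sup_G\ \Gamma_k(G)/\gamma_k(G).$$

Earlier work suggests that there should be little to pay. An exact non-negative decomposition of $G$ is already a latent class model (Lim & Comon, 2009). Under generalized relative entropy an optimal NMF has unit mass, so NMF and pLSA agree (Gaussier & Goutte, 2005; Ding et al., 2006). Under $L_2$, one can project the fitted array onto the probability simplex without increasing its error (Vandermeulen & Ledent, 2021; Tang et al., 2026). That projection, however, need not have $k$ components.

The closest quantitative results we know compare a singular value with the best normalized sum over a rectangle, at the cost of a factor $\log n$ (Bollobás & Nikiforov, 2004; Lev, 2011). Their argument, combined with Lemma 1 below, gives $\rho_2(k,n)=O(k\log^2n)$. We are not aware of an earlier study of $\rho_d$. We make two contributions.

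**[1]:** We find the order of $\rho_2$ in both parameters, and the order of $\rho_d$ for fixed $k$ and every $d\ge3$.

**[2]:** We show that a sufficiently accurate NMF can always be turned into an accurate pNMF, but that the required accuracy must depend polynomially on $k$. The relative loss of NMF can tend to $0$ while that of pNMF tends to $1$.

Sections 2 and 3 treat matrices and Section 4 treats tensors. All statements concern global optima. Logarithms are to base 2, and $c,C$ denote positive constants which depend only on $d$ and may change from line to line.

## 2 The Cost of Validity for Matrices

We begin with the upper bound.

**Proposition 1** *For every $n\times n$ probability matrix $G$ and every $k\ge1$,*

$$\Gamma_k(G)\le C\big(k^{1/3}+(\log\log n)^2\big)\,\gamma_k(G).$$

**Proof:** see Appendix. □

The difficulty is that an $L_2$ fit $X$ may hide a large mass in many small entries, so dividing by $\|X\|_1$ can destroy it. The proof cuts $X$ into constant rectangles and sorts them by area. The small rectangles carry limited mass, and separating them from the rest accounts for the term $\log\log n$. For the large ones we pass to the entrywise square, whose mass is controlled by $\|X\|^2$. Before squaring, we randomly trim the rectangles so that few of them meet in any one cell. Balancing the two cases gives $k^{1/3}$.

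Both terms are necessary.

**Proposition 2** *If $n\ge k^{10}$, then (a) $\rho_2(k,n)\ge c(\log\log n)^2$, and (b) $\rho_2(k,n)\ge ck^{1/3}$.*

**Proof:** see Appendix. □

The example for (a) spreads a Hilbert-type matrix over blocks of geometrically growing size. The example for (b) is a random walk on polynomials, a variant of the short code graph of Barak et al. (2015).

**Corollary 1** *Uniformly over $n\ge k^{10}$,*

$$\rho_2(k,n)=\Theta\big(k^{1/3}+(\log\log n)^2\big).$$

For $k=1$, the Perron–Frobenius theorem gives $\Gamma_1=\sigma_1(G)^2$, the square of the top singular value. Thus the nearest independent distribution always explains at least $c\,\sigma_1(G)^2/(\log\log n)^2$, and this order is best possible.

## 3 From an Accurate NMF to a pNMF

A large ratio $\Gamma_k/\gamma_k$ would matter less if it occurred only when both fits were poor. We therefore turn to data on which NMF succeeds.

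**Proposition 3** *If the optimal loss over $\mathcal N_k$ is $\delta\|G\|^2$, then some $P\in\mathcal Q_k$ satisfies*

$$\|G-P\|^2\le16k\sqrt\delta\,\|G\|^2.$$

*The exponent of $\delta$ cannot be improved, even for $k=1$.*

**Proof:** see Appendix. □

Excess mass is removed here by soft-thresholding the factors, the operation that also underlies projection onto the simplex. The bound does not involve $n$. The next result shows that no procedure can make it independent of $k$, even if it may add many components.

**Proposition 4** *For every $0<\epsilon<1/2$ there is $\zeta>0$ such that, for infinitely many $k$, some probability matrix $G$ of size $n\le k^{1/\zeta}$ satisfies*

$$\min_{X\in\mathcal N_k}\|G-X\|^2\le k^{-\zeta}\|G\|^2,$$

*whereas, for all $K\le k^{3/2-\epsilon}$,*

$$\min_{P\in\mathcal Q_K}\|G-P\|^2\ge(1-k^{-\zeta})\|G\|^2.$$

**Proof:** see Appendix. □

In this example, $G$ plus a constant matrix lies in $\mathcal N_k$. The constant matrix has negligible energy but far more mass than $G$. An NMF can include it and a valid model cannot.

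## 4 pNTF: Three or More Variables

With a third variable, the dependence on the dimension becomes exponentially stronger.

**Proposition 5** *For fixed $d\ge3$ and $k\ge1$, as $n\to\infty$,*

$$\rho_d(k,n)=\Theta\left(\Big(\frac{\log n}{\log\log n}\Big)^{d-2}\right).$$

**Proof:** see Appendix. □

To see where the change comes from, group the entries of each factor into $L$ levels of magnitude. The large entries of an atom then occupy a region $a_1+\dots+a_d\le t$, while a rank-1 piece occupies a box. Cutting the region into boxes costs a factor $\log L$ in norm when $d=2$, and $L^{(d-2)/2}$ when $d\ge3$.

## 5 Summary

Under the $L_2$ loss, the unit mass requirement changes what a non-negative factorization can express. For matrices with few components its cost is at most doubly logarithmic in the dimension, up to a square. The cost grows like $k^{1/3}$ with the number of components, and it can amount to almost the entire fit. We have not determined $\rho_2(k,n)$ for $n<k^{10}$, nor the dependence of $\rho_d$ on $k$ for $d\ge3$.

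## References

Barak, B., Gopalan, P., Håstad, J., Meka, R., Raghavendra, P., & Steurer, D. (2015). Making the long code shorter. *SIAM J. Computing, 44*.

Bollobás, B., & Nikiforov, V. (2004). Graphs and Hermitian matrices: discrepancy and singular values. arXiv:math/0404559.

Delsarte, P., & Goethals, J.-M. (1975). Alternating bilinear forms over GF(q). *J. Combinatorial Theory A, 19*.

Ding, C., Li, T., & Peng, W. (2006). Nonnegative matrix factorization and probabilistic latent semantic indexing: Equivalence, chi-square statistic, and a hybrid method. *AAAI*.

Ellis, D., Kindler, G., & Lifshitz, N. (2023). An analogue of Bonami's lemma for functions on spaces of linear maps, and 2-2 games. *STOC*.

Fawzi, H., & Parrilo, P. (2012). Lower bounds on nonnegative rank via nonnegative nuclear norms. arXiv:1210.6970.

Gaussier, E., & Goutte, C. (2005). Relation between PLSA and NMF and implications. *SIGIR*.

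Hazan, T., & Shashua, A. (2007). *Analysis of L2-loss for probabilistically valid factorizations under general additive noise*. Technical Report TR-13/2007, Hebrew University.

Kwapień, S., & Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica, 34*.

Lee, D. D., & Seung, H. S. (1999). Learning the parts of objects by non-negative matrix factorization. *Nature, 401*.

Lev, V. F. (2011). The largest eigenvalue and bi-average degree of a graph. arXiv:1106.0811.

Lim, L.-H., & Comon, P. (2009). Nonnegative approximations of nonnegative tensors. arXiv:0903.4530.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Razborov, A. (1992). On the distributional complexity of disjointness. *Theoretical Computer Science, 106*.

Rudin, W. (1960). Trigonometric series with gaps. *J. Mathematics and Mechanics, 9*.

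Tang, R., Chhor, J., Klopp, O., Tsybakov, A. B., & Zhang, A. R. (2026). Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858.

Vandermeulen, R. A., & Ledent, A. (2021). Beyond smoothness: Incorporating low-rank analysis into nonparametric density estimation. *NeurIPS*.

## A Proofs of Propositions

Since $\mathcal N_k$ is a cone,

$$\Gamma_k(G)=\max\{\langle G,X\rangle^2: X\in\mathcal N_k,\ \|X\|\le1\}. \tag{2}$$

Atoms have non-negative inner products. Hence a sum $X=\sum_{j=1}^kX_j$ of atoms satisfies

$$\sum_j\|X_j\|^2\le\|X\|^2,\qquad \sum_j\|X_j\|\le\sqrt k\,\|X\|. \tag{3}$$

For $Y\ge0$, let $\nu(Y)$ be the infimum of $\sum_\alpha\|Y_\alpha\|$ over finite decompositions of $Y$ into atoms. This is the non-negative nuclear norm of Fawzi and Parrilo (2012).

### A.1 The upper bound for matrices

Fix a probability array $G$ and write $\gamma=\gamma_k(G)$. The first two lemmas hold for all $d\ge2$.

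**Lemma 1** *For every $Y\ge0$,*

$$\langle G,Y\rangle\le C\Big(\gamma\|Y\|_1+\sqrt\gamma\,\|Y\|+\sqrt{\gamma/k}\ \nu(Y)\Big).$$

**Proof:** First let $0\ne Y\in\mathcal N_k$ satisfy $\|Y\|_1\le1$ and $\|Y\|\le\sqrt\gamma$. We enlarge one atom to supply the missing mass. Write a non-zero atom of $Y$ as $Y_1=m\otimes_iu_i$ with probability vectors $u_i$. Put $m'=m+1-\|Y\|_1\in[m,1]$ and $b_i=1/(\sqrt n\|u_i\|)\le1$.

On the broken line from $0$ through $b$ to $\mathbf 1$ there is a point $\alpha$ with $\prod_i\alpha_i=m/m'$. Either all $\alpha_i\le b_i$ or all $\alpha_i\ge b_i$. Therefore

$$Y_1'=m'\otimes_i\big(\alpha_iu_i+(1-\alpha_i)\mathbf 1/n\big)$$

satisfies $Y_1'\ge Y_1$ and $\|Y_1'\|\le2^d\max(\|Y_1\|,n^{-d/2})\le2^d\sqrt\gamma$. The array $P=Y-Y_1+Y_1'$ lies in $\mathcal Q_k$, so

$$2\langle G,Y\rangle\le2\langle G,P\rangle\le\gamma+\|P\|^2\le C\gamma.$$

By rescaling, every $Y\in\mathcal N_k$ satisfies $\langle G,Y\rangle\le C(\gamma\|Y\|_1+\sqrt\gamma\|Y\|)$.

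For a general $Y=\sum_\alpha Y_\alpha$ we use Maurey's sampling argument (Pisier, 1981). Put $v=\sum_\alpha\|Y_\alpha\|$. Let $\hat Y$ be the average of $k$ independent atoms, each equal to $vY_\alpha/\|Y_\alpha\|$ with probability $\|Y_\alpha\|/v$. Then $\mathbb E\hat Y=Y$ and $\mathbb E\|\hat Y\|^2\le\|Y\|^2+v^2/k$. Apply the preceding inequality to $\hat Y$ and take expectations. □

The next lemma is the dyadic splitting familiar from triangular truncation (Kwapień & Pełczyński, 1970). We write $|a|=a_1+\dots+a_d$.

**Lemma 2** *Suppose each $x_i\ge0$ is a sum of disjointly supported vectors $x_i^0,\dots,x_i^{L-1}$. For every real $t$,*

$$\nu\Big(\sum_{|a|\le t}\otimes_ix_i^{a_i}\Big)\le C\Lambda\prod_i\|x_i\|,$$

*where $\Lambda=\log(2L)$ if $d=2$, and $\Lambda=L^{(d-2)/2}$ if $d\ge3$.*

**Proof:** We may assume that $L$ is a power of two and that the region $|a|\le t$ is not the whole index cube. Partition the region into maximal dyadic cubes. Each of them contributes one atom.

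Consider such a cube with side $s$ and lowest corner $sb$. Its parent leaves the region, so $t-2ds<s|b|\le t$. For each $s$, therefore, $|b|$ takes at most $2d$ values. For fixed $s$ and $|b|$, the norms of the atoms sum to at most $(L/s)^{(d-2)/2}\prod_i\|x_i\|$. Indeed, fix $b_3,\dots,b_d$ and apply Cauchy–Schwarz in the first two modes. Then use $\|\xi\|_1\le\sqrt{L/s}\,\|\xi\|$ for the vector $\xi$ of block norms in each other mode. Summing over $s=1,2,4,\dots$ completes the proof. □

Now let $d=2$. Say that $X$ has *type* $(H,M)$ if $X=\sum_\alpha h_\alpha1_{R_\alpha}$, with rectangles $R_\alpha=S_\alpha\times T_\alpha$ and heights $h_\alpha>0$, such that

$$\sum_\alpha h_\alpha\le H,\qquad\|X\|_1\le M,\qquad\|X\|\le1.$$

Such a matrix has entries at most $H$, and $\nu(X)\le\sum_\alpha h_\alpha\sqrt{|R_\alpha|}\le\sqrt{HM}$.

**Lemma 3 (Trimming)** *Let $X$ have type $(H,M)$ and let $u>0$. Then $X=X'+X''$, where $X''$ has type $(2H,\,3\sqrt{HM}/u)$ and*

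$$\langle G,X'\rangle^2\le C\big(\gamma+\sqrt\gamma\,(u+H/\sqrt k)\big).$$

**Proof:** Mark each index $\beta$ independently with probability $1-e^{-h_\beta/u}\le h_\beta/u$. For each $\alpha$ and each marked $\beta$, including $\beta=\alpha$, delete from $R_\alpha$ either the rows $S_\beta$ or the columns $T_\beta$. Choose whichever covers fewer cells of the original $R_\alpha$. The two cell counts have product $|R_\alpha||R_\alpha\cap R_\beta|$.

What remains is a rectangle $R'_\alpha$ which misses every marked rectangle. Put $X'=\sum_\alpha h_\alpha1_{R'_\alpha}$ and $X''=X-X'$. Each $R_\alpha\setminus R'_\alpha$ is a disjoint union of two rectangles, so $X''$ has total height at most $2H$. By Cauchy–Schwarz,

$$\mathbb E\|X''\|_1\le\frac1u\sum_{\alpha,\beta}h_\alpha h_\beta\sqrt{|R_\alpha||R_\alpha\cap R_\beta|}\le\frac{\sqrt{HM}\,\|X\|}{u}.$$

An entry $X'_{ij}$ can be positive only if no rectangle through $(i,j)$ is marked. This has probability $e^{-X_{ij}/u}$. Since $s^2e^{-s}\le1$ for $s\ge0$, the entrywise square $Y$ of $X'$ satisfies

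$$\mathbb E\|Y\|^2\le\sum_{i,j}X_{ij}^4e^{-X_{ij}/u}\le u^2.$$

By Markov's inequality, some outcome has both $\|X''\|_1\le3\sqrt{HM}/u$ and $\|Y\|\le2u$. Moreover $\|Y\|_1=\|X'\|^2\le1$, and

$$\nu(Y)\le\sum_{\alpha,\beta}h_\alpha h_\beta\sqrt{|R_\alpha\cap R_\beta|}\le H\|X\|\le H.$$

As $G$ is a probability matrix, $\langle G,X'\rangle^2\le\langle G,Y\rangle$. Now apply Lemma 1 to $Y$. □

**Proof of Proposition 1:** Let $X=\sum_{j=1}^kx_jy_j^\top\in\mathcal N_k$ with $\|X\|\le1$. By eqn. 2, it suffices to show

$$\langle G,X\rangle\le C\sqrt\gamma\,(k^{1/6}+\log\log n). \tag{4}$$

Round all positive entries of the factors down to powers of two. This loses at most a factor 4.

A *level set* of a factor $x$ is the set of coordinates on which it takes a given positive value. Let $x^a$ be the restriction of $x$ to the union of its level sets of cardinality in $[2^a,2^{a+1})$, for $0\le a\le\log n$. The distinct values of $x^a$ sum to at most $2\|x^a\|_\infty\le2\cdot2^{-a/2}\|x^a\|$. Put

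$$X^t=\sum_j\sum_{a+b=t}x_j^a(y_j^b)^\top,\qquad w=\sqrt\gamma\,k^{1/3},\qquad\tau=\tau(t)=2^{-t/2}/w.$$

The matrix $X^t$ is a combination of rectangles of area less than $2^{t+2}$. By Cauchy–Schwarz and eqn. 3, their total height is at most $4\sqrt k\,2^{-t/2}$. So $X^t$ has type

$$\big(4\sqrt k\,w\tau,\ 16\sqrt k/(w\tau)\big).$$

*Small rectangles.* Let $Y$ be the sum of the $X^t$ with $\tau\ge1$. Then $\|Y\|\le1$ and $\|Y\|_1\le C\sqrt k/w$. Lemma 2 and eqn. 3 give $\nu(Y)\le C\sqrt k\log\log n$. By Lemma 1, $Y$ obeys the bound in eqn. 4.

*Large rectangles.* For $\tau<1$ we claim that

$$\langle G,X^t\rangle\le C\sqrt\gamma\,k^{1/6}\tau^{1/16}. \tag{5}$$

If $\tau\le k^{-2}$, this holds because the entries of $X^t$ are at most $4\sqrt\gamma\,k^{5/6}\tau\le4\sqrt{\gamma\tau}$.

Otherwise $k^{1/6}\tau^{1/16}\ge1$. Apply Lemma 3 with $u=w\tau^{1/2}$. The remainder has type $(8\sqrt k\,w\tau,\ 24\sqrt k/(w\tau^{1/2}))$. Apply the lemma again to this remainder, with $u=w\tau^{1/8}$. The final remainder $X''$ has type $(16\sqrt k\,w\tau,\ 42\sqrt k\,\tau^{1/8}/w)$.

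Each of the two trimmed parts $X'$ satisfies $\langle G,X'\rangle^2\le C\gamma(1+k^{1/3}\tau^{1/8})$. Also $\nu(X'')\le C\sqrt k$, so Lemma 1 gives $\langle G,X''\rangle\le C\sqrt\gamma(1+k^{1/6}\tau^{1/8})$. This proves eqn. 5. The values of $\tau$ form a geometric sequence, so summing eqn. 5 over them proves eqn. 4. □

### A.2 The lower bounds for matrices

In the examples we allow $G$ to have any positive mass and replace $\mathcal Q_k$ by $\|G\|_1\mathcal Q_k$. This changes none of the ratios.

Call $(\sigma,\mu)$ a *certificate* for $G$ if $\langle G,X\rangle\le\sigma\|X\|+\mu\|X\|_1$ for every atom $X$. Such inequalities resemble the corruption bounds of communication complexity (Razborov, 1992). If $P=\sum_{j\le K}P_j$ has mass $\|G\|_1$, then eqn. 3 gives

$$2\langle G,P\rangle-\|P\|^2\le\sum_j(2\sigma\|P_j\|-\|P_j\|^2)+2\mu\|G\|_1.$$

Hence

$$\gamma_K(G)\le K\sigma^2+2\mu\|G\|_1. \tag{6}$$

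Padding $G$ with zeros preserves certificates and does not decrease $\Gamma_k$. It therefore suffices to construct examples of size at most $n$.

**Proof of Proposition 2(a):** Since $\rho_2\ge1$, we may assume that $n$ is large. Let $L=\lfloor(\log n)/4\rfloor$. Take disjoint sets $I_a$ of size $4^a$ for $0\le a<L$, and the unit vectors $e_a=2^{-a}1_{I_a}$. Define $G_0=\sum_{a,b}g_{ab}e_ae_b^\top$, where

$$g_{ab}=\begin{cases}1/(L-a-b)&\text{if }L-a-b\ge\log L,\\0&\text{otherwise.}\end{cases}$$

Then $\|G_0\|_1\le\sum_{s\ge\log L}L2^{L-s}\le2^{L+1}$. Testing with $L^{-1/2}\sum_ae_a$ on both sides gives

$$\sqrt{\Gamma_1(G_0)}\ge\sum_{\log L\le s\le L}\frac{L-s+1}{Ls}\ge c\log L.$$

For a certificate, let $x,y\ge0$ be unit vectors and put $\xi_a=\langle x,e_a\rangle$ and $\eta_b=\langle y,e_b\rangle$. Then $\|\xi\|,\|\eta\|\le1$, $\sum_a2^a\xi_a=\|x\|_1$ and $\sum_b2^b\eta_b=\|y\|_1$. Let $\alpha=\lceil\log\|x\|_1\rceil$. Every row and column of $(g_{ab})$ has norm at most 2. In the sum $\sum g_{ab}\xi_a\eta_b$:

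- The terms with $a<\alpha$ and $b<L-\alpha$ contribute at most $\pi$. This is Hilbert's inequality, which states that $(1/(i+j))_{i,j\ge1}$ has operator norm $\pi$.
- The terms with $a\ge\alpha$ contribute at most $2\cdot2^{-\alpha}\|x\|_1\le2$.
- The terms with $b\ge L-\alpha$ contribute at most $2\cdot2^{\alpha-L}\|y\|_1\le2^{2-L}\|x\|_1\|y\|_1$.

So $(\pi+2,\,2^{2-L})$ is a certificate. By Cauchy–Schwarz it is also a certificate for the block diagonal matrix $G$ with $k$ copies of $G_0$, whose size is at most $k4^L\le n$. Eqn. 6 gives $\gamma_k(G)\le Ck$, while $\Gamma_k(G)\ge k\Gamma_1(G_0)\ge ck\log^2L$. □

Propositions 2(b) and 4 share the following setting. Rows and columns are indexed by an abelian group of order $n$. For $z\in Z$, let $V_z$ be a subgroup of order $q$ of its character group. Let $\mathcal S$ be the set of non-trivial characters in $\bigcup_zV_z$. We assume:

- Each member of $\mathcal S$ lies in exactly $r$ of the $V_z$, so that $r|\mathcal S|=(q-1)|Z|$.
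- Each character equals $\chi\chi'$ for at most $\kappa$ ordered pairs $\chi,\chi'\in\mathcal S$ which lie in no common $V_z$.

Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto the constants and onto the span of $\mathcal S$. Both are real matrices. Let $N(f,g)$ count the $z$ for which all characters of $V_z$ agree on $f$ and $g$. Each $z$ partitions the group into $q$ cosets and so contributes $q$ rectangles to $N$. Orthogonality of characters gives

$$N\in\mathcal N_{q|Z|},\qquad N/n=(|Z|\,\Pi_0+r\,\Pi_1)/q. \tag{7}$$

For a probability vector $x$ on the group, put $a_\chi=\sum_fx(f)\overline{\chi(f)}$ and

$$s^2=\sum_\chi|a_\chi|^2=n\|x\|^2,\qquad W=\sum_{\chi\in\mathcal S}|a_\chi|^2=n\|\Pi_1x\|^2,\qquad W_z=\sum_{\chi\in V_z\cap\mathcal S}|a_\chi|^2.$$

By Parseval's identity, $v_z=(1+W_z)/q\le1$ is the sum of the squared $x$-probabilities of the cosets defined by $z$.

The next lemma is a level-one inequality in the spirit of Ellis et al. (2023). Its proof counts representations, as in Rudin (1960).

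**Lemma 4** *(i) We have $W^2\le q\sum_z\sqrt{v_z}\,W_z+\sqrt\kappa\,sW$. In particular, $W\le rq+\sqrt\kappa\,s$.*

*(ii) If $W\le A+Bs$ for all probability vectors, where $0<B\le\sqrt A$, then for all $x,y\ge0$,*

$$x^\top\Pi_1y\le\frac{B}{\sqrt A}\|x\|\|y\|+\frac{2A}{n}\|x\|_1\|y\|_1.$$

**Proof:** (i) The real function $F=\sum_{\chi\in\mathcal S}a_\chi\chi$ has mean $W$ under $x$. Hence

$$W^2\le\mathbb E_xF^2\le\sum_{\chi,\chi'\in\mathcal S}|a_\chi a_{\chi'}a_{\chi\chi'}|.$$

By Cauchy–Schwarz, the pairs inside $V_z$ contribute at most $W_z\sum_{\psi\in V_z}|a_\psi|\le q\sqrt{v_z}\,W_z$. The pairs in no common $V_z$ contribute at most $W\sqrt\kappa\,s$. The second assertion follows from $\sum_zW_z=rW$.

(ii) Take probability vectors $x,y$ with parameters $(s,W)$ and $(s',W')$, where $W\ge W'$. Then $n\,x^\top\Pi_1y\le\sqrt{WW'}$, which is at most $2A$ if $W\le2A$. Otherwise $W\le2Bs$, while $W'\le\min(s'^2,A+Bs')\le2\sqrt A\,s'$. In that case the AM–GM inequality gives $\sqrt{WW'}\le A+Bss'/\sqrt A$. □

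**Proof of Proposition 2(b):** We may assume $k\ge128$. By Bertrand's postulate there is a prime $p$ with $2p^6\le k\le128p^6$. Take the additive group of triples of homogeneous cubic polynomials in four variables over $\mathbb F_p$. Its order is $p^{60}\le k^{10}$, and we may take $n$ to be this order.

Let $Z$ contain one non-zero vector from each line through the origin of $\mathbb F_p^4$. Let $V_z$ consist of the characters that depend only on the value $f(z)$. Thus $q=p^3$ and $q|Z|\le2p^6\le k$.

Given four points of $Z$, a product of three linear forms can vanish at any three of them and not at the fourth. So the values of a uniform $f$ at any four points are independent and uniform. This gives $r=1$ and $\kappa=2$.

Let $G(f,g)=\Pr[\ell h=f-g]$, where $\ell$ is a uniform linear form and $h$ is an independent uniform triple of quadratic forms. Then $\|G\|_1=n$. The eigenvalue of $G$ at a character $\chi$ is $\mathbb E\chi(\ell h)=p^{-j}$, where $j$ is the codimension of the subspace

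$$\{\ell:\chi(\ell h)=1\text{ for all }h\}.$$

The products $\ell h$ span the group, so $j=0$ only for trivial $\chi$. The products with $\ell(z)=0$ span the triples vanishing at $z$, as one sees by taking $z$ to be a coordinate vector. So $j\le1$ exactly when $\chi$ lies in some $V_z$. Consequently

$$G=\Pi_0+p^{-1}\Pi_1+E,\qquad\|E\|_{\rm op}\le p^{-2}.$$

Lemma 4, with $A=q$ and $B=\sqrt2$, gives the certificate $(2p^{-2},(1+2p^2)/n)$. Hence $\gamma_k(G)\le Cp^2$ by eqn. 6.

On the other hand, $|\mathcal S|\ge p^6$ and $|Z|\le2p^3$. Eqns. 2 and 7 give

$$\Gamma_k(G)\ge\frac{\langle G,N\rangle^2}{\|N\|^2}=\frac{(|Z|+|\mathcal S|/p)^2}{|Z|^2+|\mathcal S|}\ge\frac{p^4}5.$$

The ratio is at least $cp^2\ge ck^{1/3}$. □

### A.3 Accurate factorizations

**Proof of Proposition 3:** Let $X=\sum_jX_j$ be optimal in $\mathcal N_k$ and put $e=\|G-X\|=\sqrt\delta\|G\|$. Then $0<\|X\|\le\|G\|$ and $\delta\le1$. It suffices to find $P\in\mathcal Q_k$ with

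$$\|X-P\|\le e+2\sqrt{ke\|X\|}, \tag{8}$$

since this gives $\|G-P\|\le4\sqrt k\,\delta^{1/4}\|G\|$.

Suppose $\|X\|_1\le1$. The missing mass is at most $ne$. Replace a non-zero atom $X_1=xy^\top$ by

$$(x+\theta\|x\|\mathbf 1/\sqrt n)(y+\theta\|y\|\mathbf 1/\sqrt n)^\top.$$

This adds mass at least $\theta^2n\|X_1\|$, so unit mass is reached with $\theta^2\le e/\|X_1\|$. The change has norm at most $(2\theta+\theta^2)\|X_1\|$, which proves eqn. 8.

Suppose $\|X\|_1>1$. Split $(X-G)_+=\sum_jD_j$ with $0\le D_j\le X_j$. Then $\sum_j\|D_j\|_1\ge\|X\|_1-1$ and $\sum_j\|D_j\|^2\le e^2$.

For each $X_j=xy^\top$ with $D_j\ne0$, choose $\tau>0$ so that $\min(X_j,\tau)$ has mass $\|D_j\|_1$. Among matrices of this mass between $0$ and $X_j$, this truncation has the least norm, so its norm is at most $\|D_j\|$. By continuity there are $\alpha,\beta>0$ with $\alpha\beta=\tau$ and

$$\|\min(x,\alpha)\|/\|x\|=\|\min(y,\beta)\|/\|y\|=:\theta.$$

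Since $\min(x,\alpha)\min(y,\beta)^\top\le\min(X_j,\tau)$, we have $\theta^2\|X_j\|\le\|D_j\|$.

Replace $X_j$ by $(x-\alpha)_+(y-\beta)_+^\top$, which is entrywise at most $(X_j-\tau)_+$. This removes mass at least $\|D_j\|_1$ and moves $X_j$ by at most $2\theta\|X_j\|\le2\sqrt{\|X_j\|\|D_j\|}$. By Cauchy–Schwarz and eqn. 3, the total displacement is at most $2\sqrt{ke\|X\|}$. The mass is now at most one. Lowering all thresholds by a common factor brings it to exactly one without increasing the displacement. This proves eqn. 8.

For sharpness, let $u$ be the first coordinate vector and let $v$ be the constant unit vector on the other $n-1$ coordinates. For $0<t<1$ take $G=uu^\top+t(uv^\top+vu^\top)$. The atom $(u+tv)(u+tv)^\top$ has loss $t^4$. An atom $P$ of mass $\|G\|_1$ has $v^\top Pv=O(n^{-1/2})$. If its loss is bounded, then

$$(u^\top Pv)(v^\top Pu)=(u^\top Pu)(v^\top Pv)\to0\qquad(n\to\infty).$$

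Its loss is therefore at least $t^2-o(1)$. Since $1\le\|G\|^2\le3$, letting $t\to0$ proves the claim. □

**Proof of Proposition 4:** Fix an odd $m\ge1+7/\epsilon$, so that $m>15$, and let $p$ be a large prime. We use the group of alternating bilinear forms on $\mathbb F_p^m$ (Delsarte & Goethals, 1975). Its characters are indexed by $\Lambda^2\mathbb F_p^m$.

Let $Z$ represent the lines through the origin of $\mathbb F_p^m$, and let $V_z=\{z\wedge w:w\in\mathbb F_p^m\}$. Then $q=p^{m-1}$, and $\mathcal S$ consists of the non-zero decomposable bivectors. Each of these determines a plane, so $r=p+1$. If two of them lie in no common $V_z$, their sum has rank four and determines the span $U$ of their planes. Both lie in $\Lambda^2U$, so we may take $\kappa=p^6$.

*The NMF fit.* The entry $N(f,g)$ counts the lines in the kernel of $f-g$. An alternating form in odd dimension is singular, so $N\ge1$ entrywise. Hence

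$$G=N/n-\Pi_0=\theta\,\Pi_0+\frac{p+1}q\,\Pi_1,\qquad\theta=\frac{|Z|}q-1\le\frac2p,$$

is non-negative. It has $\|G\|_1=\theta n$ and

$$\|G\|^2\ge(p+1)|Z|(q-1)/q^2\ge p.$$

Put $k=q|Z|\in[q^2,2q^2]$. The matrix $N/n\in\mathcal N_k$ has loss $\|\Pi_0\|^2=1$, and so has relative loss at most $1/p$.

*The pNMF fit.* We claim that every probability vector $x$ satisfies

$$W\le5q+3p^6s. \tag{9}$$

If $s>q/p^5$, this follows from $W\le(p+1)q+p^3s$. Suppose then that $s\le q/p^5$. Let $E_z$ be the most probable coset defined by $z$, so that $v_z\le x(E_z)$.

For $z\ne z'$ we have $|V_z\cap V_{z'}|=p$. Hence $|E_z\cap E_{z'}|\le np/q^2$, and Cauchy–Schwarz gives $x(E_z\cap E_{z'})\le s\sqrt p/q\le p^{-4}$. By Bonferroni's inequality, any $p^2$ of the numbers $x(E_z)$ sum to at most $1+\binom{p^2}2p^{-4}\le2$.

Thus the $p^2$ largest $v_z$ sum to at most 2, and all others are at most $2/p^2$. Using $W_z\le qv_z$ for the former and $\sum_zW_z=(p+1)W$ for the latter,

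$$\sum_z\sqrt{v_z}\,W_z\le2q+\frac{\sqrt2(p+1)}pW\le2q+3W.$$

Lemma 4(i) gives $W^2\le2q^2+4qW$, and so $W\le5q$. This proves eqn. 9.

Lemma 4(ii) now gives a certificate $(Cp^7q^{-3/2},\,Cp/n)$ for $G$. By eqn. 6,

$$\gamma_K(G)\le C(Kp^{14}q^{-3}+1).$$

If $K\le k^{3/2-\epsilon}$, then $K\le3q^3/p^{14}$ by the choice of $m$. Therefore $\gamma_K(G)\le(C/p)\|G\|^2$.

Take $\zeta=1/(2m)$. Then $k^\zeta\le2p^{1-1/m}$, so both $1/p$ and $C/p$ are at most $k^{-\zeta}$ for all large $p$. Finally, $n=q^{m/2}\le k^{1/\zeta}$. □

### A.4 Tensors

**Proof of Proposition 5:** *Upper bound.* Eqns. 2 and 3 give $\Gamma_k\le k\Gamma_1$, and clearly $\gamma_k\ge\gamma_1$. So we may take $k=1$ and write $\gamma=\gamma_1(G)$.

Let $X=\otimes_ix_i$ have non-negative unit factors. Raise every factor entry below $n^{-1/2}$ to that value. This does not decrease $\langle G,X\rangle$, and it leaves $\|x_i\|\le\sqrt2$.

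Put $\beta=(\log n)^{1/(4d)}$, and let $x_i^a$ retain the entries of $x_i$ in $(\beta^{-a-1},\beta^{-a}]$. There are $L=O(\log n/\log\log n)$ levels. Let $Y$ be the sum of the atoms $\otimes_ix_i^{a_i}$ with $\beta^{-|a|}\ge\sqrt\gamma$.

The entries of $X-Y$ are at most $\sqrt\gamma$. The positive entries of $Y$ exceed $\beta^{-d}\sqrt\gamma$, so $\|Y\|_1\le2^d\beta^d/\sqrt\gamma$. Lemmas 1 and 2 give

$$\langle G,X\rangle\le C\sqrt\gamma\,\big((\log n)^{1/4}+L^{(d-2)/2}\big).$$

The upper bound follows from eqn. 2.

*Lower bound.* Let $L$ be the largest integer with $2L^{2L}\le n$, so that $L=\Theta(\log n/\log\log n)$. Take disjoint sets $I_a$ of size $L^{2a}$ for $0\le a\le L$, and put

$$e_a=L^{-a}1_{I_a},\qquad G=\sum_{|a|=L}\otimes_ie_{a_i}.$$

The sum has $T=\Theta(L^{d-1})$ terms, and $\|G\|_1=TL^L$. Testing with $(L+1)^{-1/2}\sum_ae_a$ in every mode gives

$$\Gamma_k(G)\ge T^2/(L+1)^d\ge cL^{d-2}.$$

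We claim that $(C,\mu)$ is a certificate, with $\mu=TL^{-L-2d}$. Let $X=\otimes_ix_i$ have non-negative unit factors and write $\|x_i\|_1=L^{\alpha_i}$. Then $\langle x_i,e_a\rangle\le\min(1,L^{\alpha_i-a})$.

If $\sum_i\alpha_i\ge L+2d$, then $\langle G,X\rangle\le T\le\mu\|X\|_1$. Otherwise, the terms with $a_i>\alpha_i+d$ for some $i$ contribute at most $TL^{-d}\le C$. In every other term, the numbers $\alpha_i+d-a_i$ are non-negative and sum to less than $d^2+2d$. There are at most $C$ such terms, and each contributes at most one. This proves the claim.

Since $\mu\|G\|_1=T^2L^{-2d}\le C$, eqn. 6 gives $\gamma_k(G)\le Ck$, and the lower bound follows. □
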